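# A SHORT PROOF OF MAXIMAL INEQUALITIES FOR U-PROCESSES UNDER STRONG MIXING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sancetta's maximal inequalities control a centered U-process of order $m$, and each term of its Hoeffding decomposition, when the strong mixing coefficients are $O(j^{-m})$ and the kernels are continuous elements of $B_p^{s,\infty}(\mathbb R^m)\cap L_2(\mathbb R^m)$, with $1\le p\le 2$ and $s>m/p$. We give a short proof for every $m\ge2$, using Fourier inversion in place of wavelets and randomization. For $m=1$ the proof gives the same bounds if the mixing coefficients are summable, and loses at most a factor of order $\sqrt{\log n}$ otherwise. An example shows that this factor, absent from the original statement, cannot be removed.

**2020 AMS Mathematics Subject Classification:** Primary: 62E20; Secondary: 60E15, 60F17.

**Key words and phrases:** Besov space, Fourier inversion, Hoeffding decomposition, strong mixing, U-process.

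## 1. INTRODUCTION

This paper gives a short proof of the maximal inequalities for U-processes in Theorem 2.1 of Sancetta [9]. These inequalities bound the $k$-th term of Hoeffding's decomposition at the rate $n^{-k/2}$, uniformly over a bounded class of sufficiently smooth kernels. They therefore allow the higher order terms to be discarded in limit theorems. For independent and for $\beta$ mixing observations, see Arcones and Giné [1] and Arcones and Yu [2], respectively.

The only earlier proof we know of is the one in [9], which builds on Rio [8], Chapter 8. It needs regular, compactly supported wavelets, their tensor products, and the description of Besov spaces by wavelet coefficients. Rademacher variables are then introduced to sum over the translates of each wavelet, and a moment inequality is quoted from [8].

We expand the kernel in exponentials instead. An exponential on $\mathbb R^m$ is already a product of univariate functions of modulus one. Moreover, each dyadic range of frequencies has finite volume, so there is no infinite family of translates to sum over. Hölder's inequality then reduces the maximal inequality to a second moment bound for a single exponential, which we prove in full. Beyond elementary measure theory, we use only Plancherel's identity, Fourier inversion and the Hausdorff–Young inequality.

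The ingredients are not new. Fourier representations of a single kernel were used for dependent V-statistics by Zhou [13] and by Shen, Han and Witten [10]. Controlling Sobolev balls through the Fourier coefficients of an empirical measure is familiar for independent data (e.g. Giné [7]). The split into coarse and fine scales follows [8] and [9]. The dyadic estimate of the Fourier transform is Bernstein's classical argument for absolute convergence, in the $L_p$ form of Szász and Titchmarsh (see [12], Chapter IV, and Bray [3]). The moment bound is the largest gap argument of Doukhan and Portal [6] (see also Doukhan and Louhichi [5] and Rio [8], Chapter 2). Our contribution is to combine them into a direct proof of the uniform bounds.

The statement printed in [9] needs three amendments. Its first inequality must be centered, and the kernels must be taken in their continuous versions; both points are implicit in the original proof. In addition, for $m=1$ the assumed mixing rate does not give the claimed order $n^{-1/2}$. We justify each amendment by a counterexample. In all other respects the hypotheses and bounds are those of [9], including the borderline mixing rate $j^{-m}$.

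Section 2 contains the definitions, the theorem and the counterexamples. Section 3 contains the proof.

## 2. MAXIMAL INEQUALITIES FOR U-PROCESSES WITH BESOV KERNELS

The $L_p$ norms for the probability $\mathbb P$ and for Lebesgue measure $\lambda$ are written $\|\cdot\|_{p,\mathbb P}$ and $\|\cdot\|_{p,\lambda}$. Constants implied by $\lesssim$ depend only on $m,p,s$ and the number $K$ in Theorem 2.1.

**2.1. Notation for U-processes.** Let $(X_i)_{i\in\mathbb Z}$ be a strictly stationary real sequence with marginal law $\mathbf P$, and let $n\ge m$. Let $I_k^n$ be the set of $k$-tuples of distinct elements of $\{1,\dots,n\}$. For bounded Borel functions $g$ on $\mathbb R^k$ and $f$ on $\mathbb R^m$, put

$$
\mathcal U_n^{(k)}(g):=\frac{(n-k)!}{n!}\sum_{(i_1,\dots,i_k)\in I_k^n}g(X_{i_1},\dots,X_{i_k}),
$$

$$
\pi_{k,m}^{\mathbf P}f(x_1,\dots,x_k):=\int f\,d\big[(\delta_{x_1}-\mathbf P)\otimes\dots\otimes(\delta_{x_k}-\mathbf P)\otimes\mathbf P^{m-k}\big].
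$$

If $f$ is symmetric, writing $\delta_x=\mathbf P+(\delta_x-\mathbf P)$ in each coordinate gives Hoeffding's decomposition

$$
\mathcal U_n^{(m)}(f)-\mathbf P^mf=\sum_{k=1}^m\binom mk\,\mathcal U_n^{(k)}(\pi_{k,m}^{\mathbf P}f).\tag{2.1}
$$

**2.2. Besov classes of U-kernels.** Let $\triangle_hf:=f(\cdot+h)-f$, and let $\triangle_h^r$ be the $r$-th iterate of this operator, where $r=\lfloor s\rfloor+1$. The space $B_p^{s,\infty}(\mathbb R^m)$ consists of those $f\in L_p(\mathbb R^m)$ for which

$$
|f|_{B_p^{s,\infty}}:=\sup_{h\ne0}|h|^{-s}\|\triangle_h^rf\|_{p,\lambda}<\infty .
$$

Its norm is $\|f\|_{B_p^{s,\infty}}:=|f|_{B_p^{s,\infty}}+\|f\|_{p,\lambda}$. For $p\in[1,2]$ and $s>m/p$, every element of $B_p^{s,\infty}\cap L_2$ has a bounded continuous version, as the proof of Lemma 3.1 shows. We always use that version.

**2.3. Dependence condition.** For $j\ge1$, let

$$
\alpha_j:=\sup\big\{|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|:\ A\in\sigma(X_i,i\le0),\ B\in\sigma(X_i,i\ge j)\big\}.
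$$

Set $\alpha_0:=1$ and $\Lambda_n:=\sum_{j=0}^{n-1}\alpha_j$. If $V$ and $W$ are complex random variables of modulus at most one, measurable with respect to $\sigma(X_i,i\le a)$ and $\sigma(X_i,i\ge a+j)$ respectively, then

$$
|\mathbb EVW-\mathbb EV\,\mathbb EW|\le16\alpha_j.\tag{2.2}
$$

This classical bound holds because, for real variables, the covariance equals $\int_{-1}^1\int_{-1}^1\operatorname{Cov}(\mathbf 1_{V>v},\mathbf 1_{W>w})\,dv\,dw$, which is at most $4\alpha_j$ in absolute value. The complex case gives four such terms.

**2.4. Statement of the result.**

**THEOREM 2.1.** *Assume $K:=\sup_{j\ge1}j^m\alpha_j<\infty$. Let $p\in[1,2]$ and $s>m/p$. Let $\mathfrak F$ be a class of continuous symmetric functions in $B_p^{s,\infty}(\mathbb R^m)\cap L_2(\mathbb R^m)$, and put $M:=\sup_{f\in\mathfrak F}\|f\|_{B_p^{s,\infty}}$.*

*If $m\ge2$, then for every integer $J\ge0$ and every $\gamma>0$,*

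$$
\Big\|\sup_{\substack{f,g\in\mathfrak F\\ \|f-g\|_{2,\lambda}\le\gamma}}\big|(\mathcal U_n^{(m)}-\mathbf P^m)(f-g)\big|\Big\|_{2,\mathbb P}\lesssim n^{-1/2}\big(M2^{J(m/p-s)}+\gamma2^{Jm/2}\big)\tag{2.3}
$$

*and, for $k=1,\dots,m$,*

$$
\Big\|\sup_{\substack{f,g\in\mathfrak F\\ \|f-g\|_{2,\lambda}\le\gamma}}\big|\mathcal U_n^{(k)}\big(\pi_{k,m}^{\mathbf P}(f-g)\big)\big|\Big\|_{2,\mathbb P}\lesssim n^{-k/2}\big(M2^{J(m/p-s)}+\gamma2^{Jm/2}\big).\tag{2.4}
$$

*If $m=1$, both inequalities hold with their right-hand sides multiplied by $\Lambda_n^{1/2}$. This factor is bounded when $\sum_j\alpha_j<\infty$, and is always $\lesssim(1+\log n)^{1/2}$.*

REMARK 2.1. The centering in (2.3) appears in the last display of the proof in [9], but not in the statement there. To see that it is needed, take $X_i\equiv0$, $f(x)=e^{-|x|^2}$, $\mathfrak F=\{0,f\}$ and $\gamma=\|f\|_{2,\lambda}$. The uncentered supremum is one for every $n$.

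REMARK 2.2. Arbitrary versions of the kernels cannot be allowed. Take independent uniform $X_i$, and let $\mathfrak F$ consist of the indicators of all finite, permutation invariant subsets of $\mathbb R^m$. Then $M=0$, but the left-hand side of (2.3) is one for every $\gamma$.

**2.5. Example: the logarithm is necessary when $m=1$.** We use a discrete infinite server queue, a standard model of long-range dependence (cf. Cox [4]). To the nonempty finite intervals $I\subset\mathbb Z$ attach independent Poisson variables $N_I$ with means $(\operatorname{card}I)^{-3}$, and put $X_i:=\sum_{I\ni i}N_I$. The intervals containing both $0$ and $j\ge0$ have total mean

$$
\nu_j=\sum_{l>j}(l-j)\,l^{-3}.
$$

Since $\nu_0<\infty$, the stationary sequence $(X_i)$ is almost surely finite. For $j\ge1$,

$$
\frac1{4j}\le\frac12\sum_{l\ge2j}l^{-2}\le\nu_j\le\sum_{l>j}l^{-2}\le\frac1j .
$$

Deleting the intervals that contain both $0$ and $j$ changes the sequence with probability at most $\nu_j$, and makes $(X_i)_{i\le0}$ independent of $(X_i)_{i\ge j}$. Hence $\alpha_j\le3\nu_j\le3/j$.

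Let $f$ be smooth and supported in $(-1,1)$, with $f(0)=1$. Then $f(X_i)=\mathbf 1_{X_i=0}$, so

$$
\operatorname{Cov}\big(f(X_0),f(X_j)\big)=e^{-2\nu_0}(e^{\nu_j}-1)\ge\frac{e^{-2\nu_0}}{4j}.
$$

It follows that

$$
n\,\big\|\mathcal U_n^{(1)}(f)-\mathbf Pf\big\|_{2,\mathbb P}^2\ge\frac{e^{-2\nu_0}}2\sum_{j=1}^{n-1}\Big(\frac1j-\frac1n\Big)\ge\frac{e^{-2\nu_0}}2(\log n-1).
$$

Take $\mathfrak F=\{0,f\}$, $\gamma=\|f\|_{2,\lambda}$ and any fixed $J$. The order $n^{-1/2}$ stated in [9] then fails, and the order $(n^{-1}\log n)^{1/2}$ in Theorem 2.1 is attained.

## 3. PROOF

Write $e_t(x):=e^{2\pi\mathrm i\,t\cdot x}$. Let $\hat f(t):=\int f\,\overline{e_t}\,d\lambda$ be the Fourier transform, extended to $L_2$ as usual, and let $1/p+1/p'=1$. We use three facts about $f\in L_2(\mathbb R^m)$ (Stein and Weiss [11], Chapters I and V):

- (Plancherel) $\|\hat f\|_{2,\lambda}=\|f\|_{2,\lambda}$.
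- (Hausdorff–Young) $\|\hat f\|_{p',\lambda}\le\|f\|_{p,\lambda}$ for $p\in[1,2]$.
- (Inversion) If $\hat f\in L_1$, then $x\mapsto\int\hat f(t)e_t(x)\,dt$ is a bounded continuous version of $f$.

The first lemma reduces a supremum over kernels to a single exponential. It involves neither mixing nor U-statistics.

**LEMMA 3.1.** *Let $\mu$ be a random finite signed measure on $\mathbb R^m$ such that $\|\mu(e_t)\|_{2,\mathbb P}\le\sigma$ for all $t$. Let $p\in[1,2]$ and $s>m/p$. Let $\mathfrak G$ be a class of continuous functions $f\in B_p^{s,\infty}\cap L_2$ with $|f|_{B_p^{s,\infty}}\le M$ and $\|f\|_{2,\lambda}\le\gamma$. Then, for every integer $J\ge0$,*

$$
\Big\|\sup_{f\in\mathfrak G}|\mu(f)|\Big\|_{2,\mathbb P}\lesssim\sigma\big(M2^{J(m/p-s)}+\gamma2^{Jm/2}\big),
$$

*with a constant depending only on $m,p,s$.*

*Proof of Lemma 3.1.* Put $Q_j:=[-2^j,2^j]^m$ and $D_j:=Q_j\setminus Q_{j-1}$. For fixed $j$, let $h_l$ be $2^{-j-1}$ times the $l$-th coordinate vector. If $t\in D_j$, then $1/4<|t\cdot h_l|\le1/2$ for some $l$, and for this $l$ we have $|e_t(h_l)-1|\ge1$. The Fourier transform of $\triangle_h^rf$ is $(e_t(h)-1)^r\hat f(t)$. Thus, by Hausdorff–Young, every $f\in\mathfrak G$ satisfies

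$$
\|\hat f\,\mathbf 1_{D_j}\|_{p',\lambda}\le\sum_{l=1}^m\|\triangle_{h_l}^rf\|_{p,\lambda}\le mM2^{-js}.\tag{3.1}
$$

By Hölder's inequality, $\int_{D_j}|\hat f|\,d\lambda\lesssim M2^{j(m/p-s)}$, which is summable over $j\ge1$. Since also $\hat f\in L_2$, we have $\hat f\in L_1$.

Let $Z(t):=\mu(e_t)$. Its paths are bounded and continuous, so inversion and Fubini's theorem give $\mu(f)=\int\hat fZ\,d\lambda$. This is continuous in $\hat f\in L_1$, and $L_1$ is separable, so the supremum over $\mathfrak G$ is measurable. Split the integral over $Q_J$ and the sets $D_j$, $j>J$. By Hölder's inequality, Plancherel's identity and (3.1),

$$
\sup_{f\in\mathfrak G}|\mu(f)|\le\gamma\,\|Z\mathbf 1_{Q_J}\|_{2,\lambda}+mM\sum_{j>J}2^{-js}\,\|Z\mathbf 1_{Q_j}\|_{p,\lambda}.\tag{3.2}
$$

For $v\in[1,2]$, Hölder's inequality also gives

$$
\mathbb E\|Z\mathbf 1_{Q_j}\|_{v,\lambda}^2\le\lambda(Q_j)^{2/v-1}\int_{Q_j}\mathbb E|Z(t)|^2\,dt\le\sigma^2\lambda(Q_j)^{2/v}.
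$$

The right-hand side of (3.2) therefore has $L_2(\mathbb P)$ norm at most

$$
\sigma\Big(\gamma2^{(J+1)m/2}+mM2^{m/p}\sum_{j>J}2^{j(m/p-s)}\Big).
$$

Summing the geometric series proves the lemma. ∎

The second lemma provides $\sigma$. Define

$$
A_q:=\sup_{\xi_1,\dots,\xi_q}\ \sum_{1\le i_1\le\dots\le i_q\le n}\big|\mathbb E\,\xi_1(X_{i_1})\cdots\xi_q(X_{i_q})\big|,
$$

where the $\xi_l$ range over complex Borel functions with $|\xi_l|\le1$ and $\mathbf P\xi_l=0$.

**LEMMA 3.2.** *We have $A_2\le16n\Lambda_n$. If $m\ge2$ and $K<\infty$, then $A_q\lesssim n^{q/2}$ for $1\le q\le2m$.*

*Proof of Lemma 3.2.* Clearly $A_1=0$. For $q\ge2$, cut each tuple at its first largest gap, say $d=i_{l+1}-i_l$. By (2.2),

$$
\Big|\mathbb E\prod_{a=1}^q\xi_a(X_{i_a})\Big|\le\Big|\mathbb E\prod_{a\le l}\xi_a(X_{i_a})\Big|\,\Big|\mathbb E\prod_{a>l}\xi_a(X_{i_a})\Big|+16\alpha_d .
$$

Given $l$ and $d$, a tuple is determined by $i_1$ and its other $q-2$ gaps, so there are at most $n(d+1)^{q-2}$ such tuples. Summing gives

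$$
A_q\le\sum_{l=1}^{q-1}A_lA_{q-l}+16(q-1)\,n\sum_{d=0}^{n-1}(d+1)^{q-2}\alpha_d.\tag{3.3}
$$

For $q=2$ this reads $A_2\le16n\Lambda_n$.

If $m\ge2$, then $\Lambda_n\le1+2K$, so $A_2\lesssim n$. For $3\le q\le2m$ we have $\alpha_d\lesssim(d+1)^{-q/2}$, so the last term of (3.3) is $\lesssim n\sum_{d=1}^nd^{q/2-2}\lesssim n^{q/2}$. Induction on $q$ completes the proof. ∎

*Proof of Theorem 2.1.* We may assume $M<\infty$. Fix $k$. By definition, $\mathcal U_n^{(k)}(\pi_{k,m}^{\mathbf P}f)=\mu(f)$, where

$$
\mu:=\frac{(n-k)!}{n!}\sum_{I_k^n}(\delta_{X_{i_1}}-\mathbf P)\otimes\dots\otimes(\delta_{X_{i_k}}-\mathbf P)\otimes\mathbf P^{m-k}.
$$

Let $\varphi(u):=\mathbb Ee^{2\pi\mathrm iuX_0}$. Given $t\in\mathbb R^m$, put $\xi_l(x):=\frac12\big(e^{2\pi\mathrm it_lx}-\varphi(t_l)\big)$ and $\xi_{k+l}:=\overline{\xi_l}$ for $1\le l\le k$. These functions are centered and bounded by one. Since $e_t$ factorizes and $|\varphi|\le1$,

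$$
|\mu(e_t)|\le2^k\,\frac{(n-k)!}{n!}\,\Big|\sum_{I_k^n}\prod_{l=1}^k\xi_l(X_{i_l})\Big| .
$$

Use $n!/(n-k)!\ge(n/k)^k$, expand the square, and sort the $2k$ indices. This yields

$$
\mathbb E|\mu(e_t)|^2\lesssim n^{-2k}\sum_{1\le i_1,\dots,i_{2k}\le n}\Big|\mathbb E\prod_{l=1}^{2k}\xi_l(X_{i_l})\Big|\le(2k)!\,n^{-2k}A_{2k}.
$$

By Lemma 3.2, this is $\lesssim n^{-k}$ if $m\ge2$, and $\lesssim\Lambda_n/n$ if $m=1$, uniformly in $t$.

Apply Lemma 3.1 to $\mathfrak G=\{f-g:\ f,g\in\mathfrak F,\ \|f-g\|_{2,\lambda}\le\gamma\}$, with $2M$ in place of $M$. We obtain (2.4), with the factor $\Lambda_n^{1/2}$ when $m=1$. Summing over $k$ in (2.1) gives (2.3). ∎

## REFERENCES

[1] M. A. Arcones and E. Giné, *Limit theorems for U-processes*, Ann. Probab. 21 (1993), pp. 1494–1542.

[2] M. A. Arcones and B. Yu, *Central limit theorems for empirical and U-processes of stationary mixing sequences*, J. Theoret. Probab. 7 (1994), pp. 47–71.

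[3] W. O. Bray, *Growth and integrability of Fourier transforms on Euclidean space*, arXiv:1308.2268 (2013).

[4] D. R. Cox, *Long-range dependence: a review*, in: Statistics: An Appraisal, H. A. David and H. T. David (Eds.), Iowa State University Press, Ames 1984, pp. 55–74.

[5] P. Doukhan and S. Louhichi, *A new weak dependence condition and applications to moment inequalities*, Stochastic Process. Appl. 84 (1999), pp. 313–342.

[6] P. Doukhan and F. Portal, *Moments de variables aléatoires mélangeantes*, C. R. Acad. Sci. Paris Sér. I Math. 297 (1983), pp. 129–132.

[7] E. Giné, *Invariant tests for uniformity on compact Riemannian manifolds based on Sobolev norms*, Ann. Statist. 3 (1975), pp. 1243–1266.

[8] E. Rio, *Théorie asymptotique des processus aléatoires faiblement dépendants*, Springer, Paris 2000.

[9] A. Sancetta, *Maximal inequalities for U-processes of strongly mixing random variables*, Probab. Math. Statist. 29 (2009), pp. 155–167.

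[10] Y. Shen, F. Han and D. Witten, *Exponential inequalities for dependent V-statistics via random Fourier features*, arXiv:2001.01297 (2020).

[11] E. M. Stein and G. Weiss, *Introduction to Fourier Analysis on Euclidean Spaces*, Princeton University Press, Princeton 1971.

[12] E. C. Titchmarsh, *Introduction to the Theory of Fourier Integrals*, Clarendon Press, Oxford 1937.

[13] Z. Zhou, *Inference of weighted V-statistics for nonstationary time series and its applications*, Ann. Statist. 42 (2014), pp. 87–114.
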